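# Strong Heredity Closes a Statistical–Computational Gap for Non-Linear Interactions with an Exposure Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for gene–environment interactions commonly require each interaction to be accompanied by its main effects. With a single exposure there are only as many candidate interactions as predictors, and it has been unclear what this heredity principle gains. We answer the question for the multiplicative parametrization used by `sail`, when $s$ of $p$ predictors interact with an unknown exposure curve of smoothness $\nu$. The minimax risk is of order $n^{-2\nu/(2\nu+1)}+s\log p/n$ with or without heredity. Under strong heredity with bounded interaction parameters, a polynomial-time estimator attains this risk, even when the predictors are correlated and depend on the exposure. Under weak heredity or none, the bipartite planted clique conjecture forces every polynomial-time estimator to pay an additional $(s/n)^{4\nu/(4\nu+1)}$, up to logarithms. For a class of designs that includes randomized exposures, we find the whole transition: if the strong heredity parameters are bounded by $\Gamma$, the additional term is $\{(s/n)\min(1,\Gamma/\sqrt n)\}^{4\nu/(4\nu+1)}$. One estimator attains all of these rates without knowing which form of heredity holds.

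## 1 Introduction

Interactions between an exposure and high-dimensional measurements are hard to find, particularly when they are non-linear. A standard response is the heredity principle, which admits an interaction only together with one or both of its main effects [4, 8]. Bhatnagar et al. [3] built this principle into their method `sail`. Following Choi et al. [9], they write each interaction as a scalar multiple of the product of its main effects, and they penalize the scalar. Their motivation is power when $p\gg n$. Their theory concerns a local minimizer with $p$ fixed, and they list the non-convexity of the problem as a limitation.

Two questions remain. Does heredity allow smaller interactions to be found? If so, can the gain be realized by an efficient algorithm? We show that heredity does not change the minimax rate, but that strong heredity improves the rate of efficient algorithms by a power of $n$, assuming a standard hardness conjecture.

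### 1.1 A sparse model with a shared exposure curve

We observe $n$ independent copies of $(Y,E,X)$, with exposure $E\in[0,1]$, predictors $X\in\mathbb R^p$, and

$$Y=\beta_0+f(E)+\sum_{j=1}^p\beta_jX_j+\sum_{j=1}^p\tau_j(E)X_j+\varepsilon,\qquad \tau_j=v_jh. \tag{1}$$

All interactions thus have one unknown shape $h$. The functions $f$ and $h$ integrate to zero and lie in the unit Hölder ball of smoothness $\nu>1/2$. We assume that $|\beta_0|,\|\beta\|_2,\|v\|_2\le1$, and that $\beta$ and $v$ vanish outside an unknown set $S$ of at most $s$ predictors. For a fixed $\delta\in(0,1)$, the dimensions satisfy

$$1\le s\le n^{1-\delta},\qquad n^\delta s^2\le p\le n^{1/\delta}. \tag{2}$$

In particular $\log p\asymp\log n$. The lower limit on $p$ is needed only for our lower bounds.

The regularity conditions are stated in Section A.1. Conditions (C1) and (C2) require sub-Gaussian errors and a well-conditioned sub-Gaussian design. The law of $X$ is unknown and may otherwise depend arbitrarily on $E$. We write $\mathcal N$ for the resulting class of distributions, which imposes no heredity. The loss is

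$$\|\hat\tau-\tau\|^2=\sum_{j=1}^p\int_0^1(\hat\tau_j-\tau_j)^2 .$$

### 1.2 Strong and weak heredity

For $1\le\Gamma\le\infty$, the strong heredity class $\mathcal S(\Gamma)\subset\mathcal N$ is defined by

$$\tau_j=\gamma_j\beta_jf,\qquad |\gamma_j|\le\Gamma. \tag{3}$$

This is the `sail` reparametrization for interactions of the form $f(E)\cdot X$. The columns of $X$ may themselves be basis evaluations of underlying variables. Hence (3) also covers products that are non-linear in both factors, and for linear $f$ it covers the form $E\cdot f_j(X_j)$ emphasized in [3]. The bound $\Gamma$ measures the strength of heredity. At $\Gamma=\infty$, the main effects need only be non-zero.

The weak heredity class $\mathcal W\subset\mathcal N$ is defined by $\tau_j=\gamma_jf$ with $|\gamma_j|\le1$. It agrees with the weak reparametrization of [3] when $\beta=0$, which is the case in our hard instances. Note that $\mathcal S(1)\subset\mathcal W$.

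A superscript $\circ$ marks a class restricted by a further orthogonality condition (C3). This condition holds when $E$ is uniform and independent of centered predictors. Put

$$r_n=n^{-\frac{2\nu}{2\nu+1}}+\frac{s\log n}{n},\qquad \bar\Gamma=\min\Big(1,\frac{\Gamma}{\sqrt n}\Big),\qquad \rho_n(\Gamma)=\Big(\frac{\bar\Gamma s}{n}\Big)^{\frac{4\nu}{4\nu+1}} .$$

Table 1: Optimal risks. Terms involving $\rho_n$ are determined up to logarithms, and their necessity assumes Conjecture 1 of Section 3.

| Heredity | Class | All estimators | Polynomial time |
|---|---|---|---|
| None | $\mathcal N$ | $r_n$ | $r_n+\rho_n(\infty)$ |
| Weak | $\mathcal W$ | $r_n$ | $r_n+\rho_n(\infty)$ |
| Strong, $\Gamma$ bounded | $\mathcal S(\Gamma)$ | $r_n$ | $r_n$ |
| Strong, any $\Gamma$ | $\mathcal S^\circ(\Gamma)$ | $r_n$ | $r_n+\rho_n(\Gamma)$ |

### 1.3 Toy example

Take $\nu=1$ and $s\asymp n^{1/3}$, and ignore logarithms. The minimax risk is $n^{-2/3}$. The polynomial-time risk is $n^{-8/15}$ under weak heredity or none. Over $\mathcal S^\circ(\Gamma)$ it is $n^{-2/3}$ until $\Gamma$ reaches $n^{1/3}$, and then rises to $n^{-8/15}$ at $\Gamma=n^{1/2}$.

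The following heuristic explains these rates. Represent each curve by $m$ coefficients, each observed with variance $1/n$. Under (3), predictor $j$ can be found in three ways:

1. From the energy of its interaction, if $n\|\tau_j\|^2\gtrsim\sqrt m$.
2. From its own main effect, which is visible if $n\|\tau_j\|^2\gtrsim\Gamma^2\|f\|^2$.
3. By correlating its interaction with a noisy estimate of $f$, if $n\|\tau_j\|^2\gtrsim1+m/(n\|f\|^2)$.

The second route works well when $f$ is small, and the third when $f$ is large. The better of the two thresholds is at most $1+\Gamma\sqrt{m/n}$, whatever $f$ is. Missed predictors therefore cost about $s(1+\bar\Gamma\sqrt m)/n$. Balancing this against the squared bias $m^{-2\nu}$ gives $\rho_n(\Gamma)$. Our lower bound shows that no efficient method improves on these three routes in the worst case.

### 1.4 Related work

Interactions proportional to main effects go back to Tukey [23] and, for gene–environment studies, to Finlay and Wilkinson [10]. Minimax theory under heredity has been developed for quadratic regression [21, 24], where heredity enters the rate through the number of eligible interactions. Heredity is also used to avoid scanning all $p^2$ pairs [12]. Neither mechanism explains Table 1, since (1) has only $p$ candidates and the same minimax rate in every class.

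Model (1) is a sparse principal varying coefficient model [15]. Klopp and Pensky [17] give minimax rates for sparse varying coefficients without a shared shape. After a basis expansion, our parameter is both sparse and of low rank, a structure for which combinations of convex penalties are suboptimal [20].

Two works are closest to ours. Lee, Wu and Bresler [18] recover a sparse rank-one matrix from a nearly optimal number of Gaussian measurements when its factors have dominant entries and the noise is moderate. Main effects play a similar role here, but they may be far smaller than the interactions. Yi et al. [25] show, in a statistical query model with known covariance, that noisy labels narrow the computational gap in testing sparse mixtures. Their labels are analogous to our noisy estimate of $f$. The idea that low-order terms guide the learning of higher-order ones also underlies the staircase property [1].

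We make three contributions. First, we determine the polynomial-time rate as a function of the strength of heredity, and separate strong from weak heredity by a power of $n$. Second, we give an adaptive algorithm that needs no minimum signal strength and allows any fixed condition number. Third, we give a reduction that creates both main effects of a hidden interaction without knowing either of its factors. It belongs to the line of work begun in [2], and uses the Gaussianization of [11, 19] and the cloning and random rotations of [7].

Section 2 gives the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Section A.

## 2 Computation

We write $\ell=\log n$. Constants $c,C>0$ depend only on $\nu$, $\delta$ and the constant $K$ of Section A.1, and may change between occurrences. The sample size is always large enough in terms of these three constants.

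### 2.1 Screened gradient descent

Let $Z=(1,X^\top)^\top$, with coordinates indexed by $0,\dots,p$. Then (1) reads $Y=b(E)^\top Z+\varepsilon$, where $b_0=\beta_0+f$ and $b_j=\beta_j+\tau_j$.

Divide $[0,1]$ into $m$ equal cells. Let $\psi(e)$ collect the cellwise orthonormal polynomials of degree less than $\lceil\nu\rceil$, so that $\|\psi(e)\|_2^2\le Cm$. Set

$$\iota=\int\psi,\qquad\theta=\int\psi f,\qquad B=\int\psi\, b^\top .$$

The vector $\iota$ has unit length and is orthogonal to $\theta$. The matrix $B$ has rank at most three, and $\|b-B^\top\psi\|\le Cm^{-\nu}$.

For a matrix $M$, let $M_j$ be its $j$th column, and let $M_T$ be $M$ with the columns outside $T$ set to zero. Let $\mathcal C$ be the convex set of matrices in which the rows belonging to any one cell have Frobenius norm at most $3/\sqrt m$. Then $B\in\mathcal C$, and $\sup_e\|M^\top\psi(e)\|_2\le C$ for all $M\in\mathcal C$. The projection $\Pi$ onto $\mathcal C$ rescales each block of rows.

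A gradient step from $M$ on a batch of $N$ observations is

$$\hat A=M+\frac{1}{K^3N}\sum_i\psi(E_i)\{Y_i-\psi(E_i)^\top MZ_i\}Z_i^\top. \tag{4}$$

Put $\omega=K^{-5}$, $L=\lceil400/\omega^2\rceil$ and $t_*=\lceil\ell^2\rceil$. Given scores $x_1,\dots,x_p$, let $\operatorname{top}(x_j)$ be the indices of the $(L+1)s$ largest. Let $\operatorname{SVT}_\lambda$ replace each singular value $\sigma$ of a matrix by $(\sigma-\lambda)_+$.

**Algorithm 1** Screened gradient descent, given $m$ and a set $T_0$ of predictors.

1. Initialize $M\leftarrow0$.
2. For $t=1,\dots,t_*$, take three unused batches of size $N=N_t=\lfloor n/\{20(t_*-t+1)^2\}\rfloor$.

   (a) Compute (4) on the first two batches, obtaining $\hat A$ and $\hat A'$.

   (b) Set $\hat\theta=(I-\iota\iota^\top)M_0$. On the third batch, compute $\tilde\theta=(I-\iota\iota^\top)N^{-1}\sum_i\psi(E_i)Y_i$.

   (c) Screen the predictors:
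   $$T=\{0\}\cup T_0\cup\operatorname{top}(\hat A_j^\top\hat A_j')\cup\bigcup_{w\in\{\iota,\hat\theta,\tilde\theta\}}\operatorname{top}\big((w^\top\hat A_j)^2\big).$$

   (d) Update $M\leftarrow\Pi(\operatorname{SVT}_\lambda(\hat A_T))$, where $\lambda=C_0\sqrt{(m+s\ell)/N}$ and $C_0$ is a sufficiently large constant.
3. Return $\hat b^{(m)}=M^\top\psi$.

One run uses at most a quarter of the sample.

### 2.2 Adaptation to unknown heredity

**Algorithm 2** Adaptive estimator.

1. On the first quarter of the data, run Algorithm 1 with $m=1$, the single basis function $\psi\equiv1$, and $T_0=\emptyset$. Redefine $T_0$ as the set of predictors with non-zero output.
2. On the second quarter, run Algorithm 1 with this $T_0$ for each $m=1,\dots,n$.
3. Let $\hat b$ be the candidate with the least residual sum of squares on the remaining data. Return $\hat\tau_j=\hat b_j-\int\hat b_j$.

This takes polynomial time. It uses $s$ and the fixed constants, but neither $\Gamma$ nor the type of heredity.

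## 3 Theory

We begin with the error at a fixed resolution.

**Lemma 1** (Error of one run). *Let $\ell^4\le m\le r_n^{-1/(2\nu)}$. With probability at least $1-Cn^{-2}$, the candidate in step 2 of Algorithm 2 satisfies*

$$\|\hat b^{(m)}-b\|^2\le C\Big\{m^{-2\nu}+\frac mn+(1+\Lambda)\frac{s\ell}{n}\Big\}, \tag{5}$$

*where one may take*

*(a) $\Lambda=\sqrt m$ on $\mathcal N$;*

*(b) $\Lambda=\bar\Gamma\sqrt m$ on $\mathcal S^\circ(\Gamma)$;*

*(c) $\Lambda=0$ on $\mathcal S(\Gamma)$, if $\Gamma\le r_n^{-1/4}$ and $m=\lfloor r_n^{-1/(2\nu)}\rfloor$.*

The factor $\Lambda$ is the cost of finding the predictors. Exhaustive search removes it in every class.

**Theorem 1** (Minimax rate). *For every class $\mathcal P$ with $\mathcal S^\circ(1)\subset\mathcal P\subset\mathcal N$,*

$$\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\|\hat\tau-\tau\|^2\asymp r_n .$$

**Theorem 2** (Polynomial-time upper bounds). *The output of Algorithm 2 satisfies*

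$$\mathbb E\|\hat\tau-\tau\|^2\le\mathbb E\|\hat b-b\|^2\le C\begin{cases}r_n+\rho_n(\infty)\log n&\text{on }\mathcal N,\\ r_n+\rho_n(\Gamma)\log n&\text{on }\mathcal S^\circ(\Gamma),\ 1\le\Gamma\le\infty,\\ r_n&\text{on }\mathcal S(\Gamma),\ 1\le\Gamma\le r_n^{-1/4}.\end{cases}$$

Theorems 1 and 2 are unconditional. The last line is minimax up to a constant, and it allows dependence between the exposure and the predictors.

The matching lower bound uses the bipartite planted clique problem. Under $H_0$, an $m'\times p$ matrix has independent fair binary entries. Under $H_1$, a uniformly random $\kappa\times s$ submatrix is then set to one. We use the following form of [6, Conjecture 2.3].

**Conjecture 1.** *If $m'$ and $p$ are polynomially related, $\kappa=o(\sqrt{m'})$ and $s=o(\sqrt p)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

As is customary for such reductions, algorithms may use exact real linear algebra and sample uniform and Gaussian variables; see [19] for discretization. An estimator must return $\hat\tau$ in a form whose norm is computable in polynomial time, such as a piecewise polynomial.

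**Theorem 3** (Polynomial-time lower bounds). *Assume Conjecture 1, and let $s$, $p$ and $\Gamma\ge1$ be any sequences satisfying (2).*

*(a) No polynomial-time estimator has maximal risk $o(r_n+\rho_n(\Gamma)/\log^4n)$ on $\mathcal S^\circ(\Gamma)$.*

*(b) No polynomial-time estimator has maximal risk $o(r_n+\rho_n(\infty)/\log^4n)$ on $\mathcal W^\circ$.*

*If the relevant $\rho_n$ is at most $n^{-1/2}$, these statements hold even when $E$, $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.*

The three theorems establish Table 1. If $s\asymp n^x$ and $\Gamma\asymp n^y$, the optimal polynomial-time exponent on $\mathcal S^\circ(\Gamma)$ is

$$\min\Big\{\frac{2\nu}{2\nu+1},\ \ 1-x,\ \ \frac{4\nu}{4\nu+1}\Big(1-x+\big(\tfrac12-y\big)_+\Big)\Big\}.$$

Under weak heredity or none, there is a polynomial gap exactly when $x>1/(4\nu+2)$. For $\nu=2$ this begins at $s=n^{1/10}$. On $\mathcal S^\circ(\Gamma)$ there is no polynomial gap when $\Gamma\le\sqrt{n/s}$, and heredity no longer improves the exponent when $\Gamma\ge\sqrt n$.

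These results also concern power. When $\rho_n\ge r_n\ell^4$, the proof of Theorem 3 shows that no efficient test consistently distinguishes $\tau=0$ from $\|\tau\|^2\ge c\rho_n/\ell^4$. Under strong heredity with bounded $\Gamma$, thresholding $\|\hat\tau\|$ detects every interaction with $\|\tau\|^2\gg r_n$.

## 4 Discussion

In model (1), the benefit of strong heredity is computational. The two main effects supply the information that an efficient search needs, and each compensates when the other is small. Bounding the interaction parameters is essential, since merely requiring non-zero main effects does not improve the exponent. This gives a reason for penalizing $\gamma_j$ in the strong reparametrization of [3, 9].

Several limitations remain. Theorem 3 is conditional, and its bounds match Theorem 2 only up to logarithms. Our algorithm has conservative constants and is not the coordinate descent implemented in `sail`, for which we claim no guarantee. Without (C3), we have determined the rate on $\mathcal S(\Gamma)$ for $\Gamma\le r_n^{-1/4}$ and for $\Gamma\ge\sqrt n$, but not in between.

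## A Proofs

### A.1 Regularity Conditions

Fix $K\ge4$. With $k=\lceil\nu\rceil-1$, the Hölder norm is

$$\|f\|_{\mathcal H}=\sum_{i=0}^k\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{\nu-k}}.$$

**(C1)** The density of $E$ lies between $1/K$ and $K$. For every unit vector $z\in\mathbb R^{p+1}$,
$$\mathbb E[(z^\top Z)^2\mid E]\ge1/K,\qquad\mathbb E[\exp\{(z^\top Z)^2/K^2\}\mid E]\le2 .$$

**(C2)** $\mathbb E[\varepsilon\mid E,X]=0$ and $\mathbb E[\exp(\varepsilon^2/K^2)\mid E,X]\le2$.

**(C3)** (Only for classes marked $\circ$.) $E$ is uniform, $\mathbb E[X\mid E]=0$, and $\|\mathbb E[XX^\top\tau(E)]\|_2\le\sqrt{s/n}$.

The last requirement says that the interaction term is uncorrelated with the predictors, up to sampling error.

We use Bernstein's inequality in the following form [5, Theorem 2.10]. If $V_1,\dots,V_N$ are i.i.d. and $\mathbb E|V|^l\le l!\,\sigma^2u^{l-2}/2$ for all integers $l\ge2$, then
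$$|\bar V-\mathbb EV|\le\sigma\sqrt{2x/N}+ux/N$$
with probability at least $1-2e^{-x}$.

### A.2 Lemma 1 proof

Since $m\le r_n^{-1/(2\nu)}\le n^{1/(2\nu+1)}\le nr_n$ and $\nu>1/2$,

$$m(m+s\ell)\le2n\,r_n^{1-1/(2\nu)}\le n^{1-c}. \tag{6}$$

Every batch has size $N\ge cn/\ell^4$, and always $|T|\le s_*:=1+8(L+1)s$. In Steps 1–4 we fix an iteration and condition on $T_0$ and the earlier batches, so that $M\in\mathcal C$ is fixed. Write
$$A=\mathbb E\hat A,\qquad\Delta=A-B,\qquad W=\hat A-A,\qquad W'=\hat A'-A.$$

**Step 1: the mean.** Let $\mathcal G(D)=\mathbb E[\psi\psi^\top DZZ^\top]$, where $\psi=\psi(E)$. This operator is self-adjoint, and $\langle D,\mathcal G(D)\rangle=\mathbb E(\psi^\top DZ)^2$. By (C1), its spectrum lies in $[K^{-2},K^3]$. We have

$$\Delta=(I-K^{-3}\mathcal G)(M-B)+K^{-3}\,\mathbb E\big[\psi\,(b(E)-B^\top\psi)^\top ZZ^\top\big]. \tag{7}$$

Pairing the last term with a matrix of unit Frobenius norm and applying Cauchy–Schwarz bounds its norm by $Cm^{-\nu}$. Therefore

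$$\|\Delta\|_F\le(1-\omega)\|M-B\|_F+Cm^{-\nu}. \tag{8}$$

**Step 2: the noise.** For unit vectors $w$ and $z$, let $V=(w^\top\psi)(Y-\psi^\top MZ)(z^\top Z)$. Given $E$, the last two factors have bounded sub-Gaussian norms, because $M\in\mathcal C$. Thus for $l\ge2$,
$$\mathbb E|V|^l\le l!\,C^l\,\mathbb E|w^\top\psi|^l\le l!\,C^lm^{(l-2)/2}.$$
Bernstein's inequality gives

$$\mathbb P\big(|w^\top Wz|>C\sqrt{x/N}\big)\le2e^{-x},\qquad0<x\le N/m. \tag{9}$$

Take a union bound over column sets and over $1/4$-nets of the relevant spheres. This requires $x\le C(m+s\ell)$, which (6) permits. With probability at least $1-Cn^{-3}$,

$$\max_{|I|\le s_*}\|W_I\|_{\rm op}\le\lambda,\qquad\max_j\|W_j\|_2\le C\sqrt{(m+\ell)/N}. \tag{10}$$

The three batches are independent. So, with probability at least $1-Cn^{-3}$, (9) also gives for all $j$

$$|w^\top W_j|\le C\|w\|_2\sqrt{\ell/N}\quad\big(w\in\{\iota,\hat\theta,\tilde\theta,A_j\}\big),\qquad|\hat A_j^\top W_j'|\le C\|\hat A_j\|_2\sqrt{\ell/N}. \tag{11}$$

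We work on these events.

**Step 3: screening.** As in [14], retaining a large multiple of $s$ columns compensates for the condition number. Let $J=S\setminus T$. Suppose that numbers $x_j\ge0$ and scores $\hat x_j$ satisfy
$$x_j/2-\zeta\le\hat x_j\le2x_j+\zeta\qquad(1\le j\le p),$$
and that $\operatorname{top}(\hat x_j)\subset T$. At least $Ls$ selected indices lie outside $S$, so one of them, say $i$, has $x_i\le(Ls)^{-1}\sum_{j\notin S}x_j$. For $j\in J$ we have $x_j\le2\hat x_i+2\zeta\le4x_i+4\zeta$. Hence

$$\sum_{j\in J}x_j\le\frac4L\sum_{j\notin S}x_j+4s\zeta. \tag{12}$$

The first score is a version of diagonal thresholding [16]. By (10) and (11),

$$\big|\hat A_j^\top\hat A_j'-\|A_j\|_2^2\big|=|A_j^\top W_j+\hat A_j^\top W_j'|\le\tfrac12\|A_j\|_2^2+C\sqrt m\,\ell/N .$$

The factor $\sqrt m$ is the usual cost of a quadratic test [13]. Since $A_j=\Delta_j$ for predictors outside $S$, (12) gives

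$$\|A_J\|_F\le\tfrac{\omega}{10}\|\Delta\|_F+C(\sqrt m\,s\ell/N)^{1/2}. \tag{13}$$

For the other scores, take $x_j=(w^\top A_j)^2$ and $\zeta=C\|w\|_2^2\ell/N$. For every scalar multiple $w$ of $\iota$, $\hat\theta$ or $\tilde\theta$, we obtain

$$\|w^\top A_J\|_2\le\tfrac{\omega}{10}\|w^\top\Delta\|_2+C\|w\|_2\sqrt{s\ell/N}. \tag{14}$$

**Step 4: the missed columns.** We prove

$$\|B_J\|_F\le(1+\tfrac\omega4)\|\Delta_J\|_F+\tfrac\omega4\|\Delta\|_F+C\lambda+C\sqrt{\Lambda_Ns\ell/N} \tag{15}$$

with a suitable $\Lambda_N$ in each case.

*Case (a).* Since $B_J=A_J-\Delta_J$, (13) gives (15) with $\Lambda_N=\sqrt m$.

*Case (b).* By case (a), we may take $\Gamma<\infty$. Now $B_j=\beta_j(\iota+\gamma_j\theta)$ for $j\ge1$. Suppose that

$$\sum_{j\notin T_0}\beta_j^2\le Cs\ell/n, \tag{16}$$

where the sum is over predictors. This is verified in Step 5 using only case (a). Then $\|B_J\|_F^2\le C(1+\Gamma^2\|\theta\|_2^2)s\ell/n$, so (15) holds with $\Lambda_N=\Gamma^2\|\theta\|_2^2$.

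We claim that it also holds with $\Lambda_N=m/(N\|\theta\|_2^2)$. If $N\|\theta\|_2^2<\ell^2$, this value is at least $m/\ell^2\ge\sqrt m$, and case (a) applies. Otherwise set
$$u=\theta/\|\theta\|_2,\qquad\xi=\tilde\theta-\theta,\qquad\xi_\perp=(I-uu^\top)\xi.$$
By (C3), $\xi$ is centered. The argument of Step 2, with $M=0$ and $z$ the zeroth coordinate vector, shows that with probability at least $1-Cn^{-3}$,

$$|u^\top\xi|\le C\sqrt{\ell/N},\qquad\|\xi\|_2^2\le Cm/N,\qquad|\xi_\perp^\top\Delta_j|\le C\sqrt{\ell/N}\,\|\Delta_j\|_2\quad\text{for all }j.$$

In particular $u^\top\tilde\theta\ge\|\theta\|_2/2$. Put $w=\tilde\theta/(u^\top\tilde\theta)=u+\xi_\perp/(u^\top\tilde\theta)$. The vector $\xi_\perp$ is orthogonal to $\iota$ and $u$, and hence to every column of $B$. It follows that

$$\|(w-u)^\top A\|_2=\|(w-u)^\top\Delta\|_2\le C\ell^{-1/2}\|\Delta\|_F,\qquad\|w\|_2^2\le1+\frac{Cm}{N\|\theta\|_2^2}.$$

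Thus (14) yields

$$\|u^\top A_J\|_2\le\big(\tfrac\omega{10}+C\ell^{-1/2}\big)\|\Delta\|_F+C\|w\|_2\sqrt{s\ell/N}.$$

Projecting $B_J=A_J-\Delta_J$ onto the span of $\iota$ and $u$ gives
$$\|B_J\|_F\le\|\Delta_J\|_F+\|\iota^\top A_J\|_2+\|u^\top A_J\|_2.$$
Applying (14) to $\iota$ proves the claim.

The minimum of two numbers is at most their geometric mean. Combining the three bounds, (15) therefore holds with $\Lambda_N=\min(\sqrt m,\Gamma\sqrt{m/N})$.

*Case (c).* Suppose that $\Gamma\|M-B\|_F\le\omega/4$. Let $P$ project onto the span of the orthogonal vectors $\iota$ and $\hat\theta$. For $j\ge1$ we have $\|PB_j\|_2\ge|\iota^\top B_j|=|\beta_j|$, and so

$$\|(I-P)B_j\|_2\le\Gamma|\beta_j|\,\|\hat\theta-\theta\|_2\le\tfrac\omega4\|PB_j\|_2 .$$

Hence $\|B_J\|_F\le(1+\omega/4)(\|\Delta_J\|_F+\|PA_J\|_F)$. Applying (14) to $\iota$ and $\hat\theta$ gives (15) with $\Lambda_N=0$.

**Step 5: contraction.** By (10) and Weyl's inequality, $\operatorname{SVT}_\lambda(B_T+W_T)$ has rank at most three. It is within $2\lambda$ of $B_T$ in operator norm, and hence within $2\sqrt6\lambda$ in Frobenius norm. The map $\operatorname{SVT}_\lambda$ is the proximal map of a multiple of the nuclear norm, so it is non-expansive. Therefore
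$$\|\operatorname{SVT}_\lambda(\hat A_T)-B_T\|_F\le\|\Delta_T\|_F+C\lambda.$$
The projection $\Pi$ is also non-expansive, and it fixes $B$. Since $T$ and $J$ are disjoint, (15) shows that the new iterate $M^+$ satisfies

$$\|M^+-B\|_F\le\big\{(\|\Delta_T\|_F+C\lambda)^2+\|B_J\|_F^2\big\}^{1/2}\le(1+\tfrac\omega2)\|\Delta\|_F+C\lambda+C\sqrt{\Lambda_Ns\ell/N}.$$

Let $d_t$ be the Frobenius error after iteration $t$, and let $\eta^2$ be the expression in braces in (5). In every case $\Lambda_N\le(n/N)\Lambda$. Using (8) and the definition of $N_t$,

$$d_t\le(1-\tfrac\omega2)d_{t-1}+C(t_*-t+1)^2\eta. \tag{17}$$

We have $d_0\le3$ and $\sum_i(i+1)^2(1-\omega/2)^i<\infty$, so $d_{t_*}\le C\eta$. Adding the approximation error proves (a).

For (b), it remains to verify (16). In the pilot run, $\psi\equiv1$ and $B=(\beta_0,\beta^\top)$. The last term of (7) is then $K^{-3}\mathbb E[\{f(E)+X^\top\tau(E)\}Z^\top]$, which has norm at most $\sqrt{s/n}$ by (C3). Case (a) did not use the lower limit on $m$. It therefore applies with $m=1$ and with $\sqrt{s/n}$ in place of $m^{-\nu}$. The pilot has squared error at most $Cs\ell/n$, which implies (16).

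For (c), first apply (17) with $\Lambda=\sqrt m$. For every $t\ge t_*/2$, this gives
$$d_t\le C\ell^4r_n^{1/2-1/(8\nu)}=o(r_n^{1/4}).$$
The hypothesis of case (c) thus holds at all later iterations. Over those iterations (17) holds with $\Lambda=0$, and the error inherited from the first half is reduced by a factor $e^{-c\ell^2}$. This proves (c). A union bound over the iterations gives the stated probability. □

### A.3 Theorem 1 proof

*Upper bound.* Take $m=\lfloor r_n^{-1/(2\nu)}\rfloor$. In Algorithm 1, replace the screening step by $T=\{0\}\cup T'$, where $T'$ minimizes

$$\max\big\{\|\hat A_I\|_{\rm op}:I\subset\{1,\dots,p\}\setminus T',\ |I|\le s\big\}$$

among sets of at most $(L+1)s$ predictors. One competitor consists of $S$ and the $Ls$ predictors with the largest $\|\Delta_j\|_2$. Its value is at most $\|\Delta\|_F/\sqrt L+\lambda$. Consequently $\|A_J\|_{\rm op}\le\|\Delta\|_F/\sqrt L+2\lambda$.

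The columns of $B_J$ lie in a space of dimension at most two. Projecting onto it gives $\|B_J\|_F\le\|\Delta_J\|_F+\sqrt2\|A_J\|_{\rm op}$. So (15) holds with $\Lambda_N=0$, and Step 5 gives squared error at most $Cr_n$. The loss is bounded, so the exceptional event adds $O(n^{-2})$ to the risk.

*Lower bound.* Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi^2=1$ and $\varphi(1-x)=-\varphi(x)$. Let $\phi(e)\in\mathbb R^m$ have entries $\phi_l(e)=\sqrt m\,\varphi(me-l+1)$. These functions are orthonormal, have disjoint supports, and satisfy

$$\|u^\top\phi\|_\infty\le C\sqrt m\,\|u\|_\infty,\qquad\|u^\top\phi\|_{\mathcal H}\le Cm^{\nu+1/2}\|u\|_\infty. \tag{18}$$

Let $E$ be uniform, and let $E$, $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent. We use the models
$$Y=f(E)+\{1+f(E)\}X^\top\beta+\varepsilon$$
in $\mathcal S^\circ(1)$, for which $\tau=f\beta$.

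First fix $\beta=(1,0,\dots,0)^\top$ and $m=\lceil n^{1/(2\nu+1)}\rceil$. Let $f=c_1m^{-\nu-1/2}u^\top\phi$, with $u\in\{-1,1\}^m$ and $c_1$ a small constant. Changing one sign gives a Kullback–Leibler divergence of at most $4c_1^2$ between the samples. Assouad's lemma [22, Chapter 2] bounds the risk below by $cm^{-2\nu}$.

Next fix an admissible $f\ne0$, and form $s$ disjoint blocks of $Q=\lfloor p/s\rfloor$ predictors. Let $\beta$ have one entry equal to $c_1\sqrt{\ell/n}$ in each block, and zeros elsewhere. A greedy packing gives at least $(Q/4)^{s/2}\ge e^{cs\ell}$ such vectors that differ pairwise in at least $s/2$ blocks. Their interactions are at squared distance at least $c_1^2\|f\|^2s\ell/n$, and their divergences are at most $4c_1^2s\ell$. For small $c_1$, Fano's lemma [22, Chapter 2] bounds the risk below by $cs\ell/n$. □

### A.4 Theorem 2 proof

Condition on the candidates, which are uniformly bounded. For a validation observation, set
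$$D=\{\hat b^{(m)}(E)-b(E)\}^\top Z,\qquad V_m=D^2-2\varepsilon D.$$
Step 3 of Algorithm 2 minimizes the average $\bar V_m$. By (C1) and (C2), $\mathbb EV_m\asymp\|\hat b^{(m)}-b\|^2$, and for $l\ge2$,

$$\mathbb E|V_m|^l\le l!\,C^l\,\mathbb E\|\hat b^{(m)}(E)-b(E)\|_2^l\le l!\,C^l\,\mathbb EV_m .$$

By Bernstein's inequality, with probability at least $1-Cn^{-2}$ we have $|\bar V_m-\mathbb EV_m|\le\mathbb EV_m/2+C\ell/n$ for all $m\le n$. On this event,

$$\|\hat b-b\|^2\le C\min_m\|\hat b^{(m)}-b\|^2+C\ell/n .$$

For the first two assertions, take $m=\lfloor(r_n+\rho_n(\Gamma))^{-1/(2\nu)}\rfloor$, with $\Gamma=\infty$ for $\mathcal N$. Then $m\ge n^c$, so Lemma 1 applies. Moreover,

$$m^{-2\nu}\le C\{r_n+\rho_n(\Gamma)\},\qquad m/n\le r_n,\qquad\bar\Gamma\sqrt m\,s/n\le\rho_n(\Gamma).$$

For the third assertion, use Lemma 1(c). Exceptional events contribute $O(n^{-2})$, since the loss is bounded. Finally, centering is an orthogonal projection, so $\|\hat\tau-\tau\|\le\|\hat b-b\|$. □

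### A.5 Theorem 3 proof

We prove (a) and then give the changes needed for the other assertions. Write $\rho=\rho_n(\Gamma)$. If $\rho<r_n\ell^4$ for infinitely many $n$, the claim follows from the lower bound in Theorem 1, whose proof used independent Gaussian data. So assume that $\rho\ge r_n\ell^4$ for all large $n$.

**Parameters.** Set

$$m=\lceil\rho^{-1/(2\nu)}\rceil,\quad\kappa=\Big\lceil\frac{\sqrt m}{\ell}\Big\rceil,\quad\mu=\frac1\ell,\quad a=\frac{m^{-\nu}}{\ell^2},\quad a_0=\frac\mu6\sqrt{\frac sn},\quad g=\frac{\mu\bar\Gamma\sqrt s}{12}.$$

Then $n^c\le m\le Cn^{1/(2\nu+1)}$, and

$$a^2\ell^4\asymp\rho\asymp\bar\Gamma s\sqrt m/n. \tag{19}$$

Since $\rho\ge r_n\ell^4\ge c\ell^4\sqrt{ms}/n$, (19) gives $\bar\Gamma\sqrt s\ge c\ell^4$. Thus $g\ge1$ and $s\to\infty$. Also $a_0\le a$, because $a^2\ge cr_n$. Put $\alpha=4a\sqrt{n/s}$ and $\vartheta=2a\sqrt n/g$. By (19), $\alpha^2\le C\sqrt m/\ell^4$ and $\alpha\vartheta\le C\sqrt m/\ell^3$. Hence

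$$\alpha=o(\mu\sqrt\kappa),\qquad\alpha(\vartheta+\ell)=o(\mu\sqrt m). \tag{20}$$

We start from an $(m-1)\times p$ planted clique instance with planted size $\kappa\times s$. Conjecture 1 applies to it. Under $H_1$, call the planted row and column sets $R$ and $S_0$.

We repeatedly use the following operation. If $z\sim N(x,I)$ and $\|D\|_{\rm op}\le1$, then for an independent standard Gaussian vector $z'$,

$$Dz+(I-DD^\top)^{1/2}z'\sim N(Dx,I). \tag{21}$$

We call this *applying $D$*, and apply it to matrices column by column. If a required norm bound fails, the reduction stops with an arbitrary answer. Each such failure will have probability $o(1)$.

**Step 1: a row known to be planted.** Draw a uniform vector $x\in\{0,1\}^p$. Replace every column with $x_j=0$ by fresh fair bits, and add $x$ as a new first row. Under $H_0$ all entries remain independent and fair. In that case put $S=\emptyset$, and let $R$ be any fixed set of $\kappa$ original rows.

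Under $H_1$, put $S=\{j\in S_0:x_j=1\}$. Then $|S|\ge s/4$ with probability $1-o(1)$. Given $(R,S)$, the original rows are independent of $x$, equal one on $R\times S$, and are independent and fair elsewhere. The row $x$ equals one on $S$. Outside $S$ it is fair, except for zeros on a uniformly random set $I$ of size $s-|S|$.

The chi-squared divergence of this last law from independent fair bits is
$$\mathbb E\,2^{|I\cap I'|}-1\le\exp\{s^2/(p-s)\}-1=o(1),$$
where $I'$ is an independent copy of $I$. Up to total variation $o(1)$, we therefore have a fair matrix with ones planted in the columns $S$, on the rows $R$ and on the first row.

**Step 2: Gaussian entries.** Let $\pi$ be the standard normal density. Let $\pi_1$ be the density of $N(\mu,1)$ conditioned on $[-\ell/2,\ell/2]$. Since $\pi_1/\pi\le e^{1/2}(1+o(1))<2$, the function $\pi_0=2\pi-\pi_1$ is a density. Both can be sampled by rejection from $\pi$.

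Replace each bit $i$ by a draw from $\pi_i$. A fair bit becomes exactly $N(0,1)$, and a planted bit becomes $N(\mu,1)$ up to total variation $e^{-c\ell^2}$. The total error is $o(1)$. Then split the first row $z$ into $(z+z')/\sqrt2$ and $(z-z')/\sqrt2$, with $z'$ standard Gaussian.

Given $(R,S)$, all entries are now independent with unit variance. Two known rows have mean $\mu\mathbf 1_S^\top/\sqrt2$, and the remaining block has mean $\mu\mathbf 1_R\mathbf 1_S^\top$. One known row will produce the predictor main effects. The other lets us produce the exposure main effect.

**Step 3: a noisy copy of the hidden shape.** Independently draw $y_1\sim N(\vartheta,1)$ and $y_2\ge0$ with $y_2^2\sim\chi^2_{m-1}$. Put $\varrho=(y_1^2+y_2^2)^{1/2}$. Apply the diagonal matrix whose entries on the first known row, the second known row and all remaining rows are, respectively,

$$\frac{4\sqrt2\,a_0\sqrt{n/s}}{\mu},\qquad\frac{\sqrt2\,\alpha y_1}{\mu\varrho},\qquad\frac{\alpha y_2}{\mu\varrho\sqrt\kappa}.$$

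These numbers do not depend on $R$ or $S$. The first equals $2\sqrt2/3<1$. With probability $1-o(1)$ we have $|y_1|/\varrho\le2(\vartheta+\ell)/\sqrt m$, and then (20) bounds the other two by one in absolute value. The last $m$ rows now have mean $\alpha w\mathbf 1_S^\top$, where
$$w=\varrho^{-1}\big(y_1,\ y_2\mathbf 1_R^\top/\sqrt\kappa\big)^\top$$
is a unit vector.

Rotate these $m$ rows by a Haar orthogonal matrix $O$, and let $y$ be $\varrho$ times the first column of $O$. The unknown vector $u=Ow$ is uniform on the sphere and independent of $(y_1,y_2,R,S)$. Moreover $y=y_1u+y_2u'$, where, given these variables and $u$, the vector $u'$ is uniform on the unit sphere of $u^\perp$. Hence $y\mid(u,S)\sim N(\vartheta u,I_m)$.

Given $(O,y_1,y_2,R,S)$, the noise in the matrix is standard Gaussian. Thus, given $(u,S)$, we hold $y$ and an independent $(m+1)\times p$ matrix $H$ with independent unit-variance Gaussian entries and

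$$\mathbb E[H\mid u,S]=4\sqrt n\begin{pmatrix}a_0\\au\end{pmatrix}v^\top,\qquad v=\mathbf 1_S/\sqrt s. \tag{22}$$

With probability $1-o(1)$, $\|u\|_\infty\le3\sqrt{\ell/m}$. Fix such a $u$, and let $q(e)=a_0+a\,u^\top\phi(e)$, with $\phi$ as in Section A.3. By (18),

$$\|q\|_\infty\le Ca\sqrt\ell,\qquad\|q\|_{\mathcal H}=o(1). \tag{23}$$

**Step 4: regression samples.** Draw $E_1,\dots,E_n$ independently and uniformly. Apply to $y$ the matrix $D_1$ with rows $\phi(E_i)^\top/(2\sqrt n)$, and add $a_0/g$ to each entry. Call the results $Y_i$. Then apply to $H$ the matrix $D_2$ with rows $Y_i(1,\phi(E_i)^\top)/(4\sqrt n)$, and call the resulting rows $X_i^\top$. By (21) and (22), these operations generate independent observations with

$$Y\mid E\sim N\big(q(E)/g,\,1\big),\qquad X\mid Y,E\sim N\big(Yq(E)v,\,I_p\big), \tag{24}$$

up to the probability that a norm bound fails. The $\phi_l$ have disjoint supports, so

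$$\|D_1\|_{\rm op}^2=\max_l\frac1{4n}\sum_i\phi_l(E_i)^2,\qquad\|D_2\|_{\rm op}^2\le\frac1{16n}\Big\{\sum_iY_i^2+\max_l\sum_iY_i^2\phi_l(E_i)^2\Big\}.$$

Under (24), each of these sums divided by $n$ has mean at most two and variance at most $Cm/n$. By Chebyshev's inequality and a union bound, both norms are at most one except with probability $Cm^2/n=o(1)$.

**Step 5: membership in the class.** Let $\chi(x)=x/(1+\|v\|_2^2x^2)$ and $\tilde q=\chi\circ q$. Gaussian conditioning in (24) gives, with $q$ and $\tilde q$ evaluated at $E$,

$$X\mid E\sim N\Big(\frac{q^2}{g}v,\ I_p+q^2vv^\top\Big),\qquad Y\mid X,E\sim N\Big(\tilde q\,\Big(\frac1g+v^\top X\Big),\ \frac1{1+\|v\|_2^2q^2}\Big). \tag{25}$$

Define $P_{u,S}$ by changing the mean of $X\mid E$ to zero, keeping its covariance and the law of $Y\mid X,E$. By (19) and (23), the divergence between the two laws of the full sample is at most

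$$\frac{n\|q\|_\infty^4}{2g^2}\le C\frac{sm}{n}\le Cm^{1-2\nu}=o(1).$$

By Pinsker's inequality, we may therefore treat our sample as drawn from $P_{u,S}$.

Let $\bar q=\int\tilde q$. The law $P_{u,S}$ has the form (1), with

$$\beta_0=\bar q/g,\qquad h=\tilde q-\bar q,\qquad f=h/g,\qquad\beta=\bar q\,v .$$

The Hölder norm is submultiplicative up to a constant. So (23) and the power series of $\chi$ give $\|\tilde q\|_{\mathcal H}=o(1)$, and the size and smoothness constraints hold. Conditions (C1) and (C2) hold because the conditional laws are centered Gaussian, with variances between $1-o(1)$ and $1+o(1)$ in every direction.

The variable $U=a\,u^\top\phi(E)$ has a symmetric law and variance $a^2$. The function $\chi$ is odd, and its derivative lies in $[1/2,1]$ near zero. Hence

$$\bar q=\tfrac12\mathbb E\{\chi(U+a_0)-\chi(U-a_0)\}\in[a_0/2,\,a_0],\qquad\int h^2\ge a^2/4 .$$

Consequently $\tau_j=(g/\bar q)\beta_jf$, where $g/\bar q\le2g/a_0=\bar\Gamma\sqrt n\le\Gamma$. Finally,

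$$\mathbb E[XX^\top\tau(E)]=v\int(1+\|v\|_2^2q^2)(\tilde q-\bar q)=v\Big\{a_0-\bar q\int(1+\|v\|_2^2q^2)\Big\}$$

has norm at most $a_0\le\sqrt{s/n}$. Thus (C3) holds, and $P_{u,S}\in\mathcal S^\circ(\Gamma)$.

**Step 6: the test.** Under either hypothesis, the output of the reduction is within total variation $o(1)$ of a mixture of the laws $P_{u,S}^{\otimes n}$. Under $H_0$, these laws have $\tau=0$. Under $H_1$, they have $\|v\|_2^2\ge1/4$, and so $\|\tau\|\ge a/4$.

Suppose that a polynomial-time estimator has maximal risk $o(r_n+\rho/\ell^4)$, which is $o(a^2)$ by (19). By Markov's inequality, rejecting when $\|\hat\tau\|>a/8$ has both error probabilities tending to zero. The reduction takes polynomial time, so this contradicts Conjecture 1 and proves (a).

For (b), use the parameters for $\bar\Gamma=1$, but set $a_0=0$ and leave $g$ unchanged. The first multiplier in Step 3 becomes zero, and all other estimates remain valid. Now $\bar q=0$, $\beta=0$ and $\tau_j=gv_jf$, with $|gv_j|\le\mu/12\le1$. Hence $P_{u,S}\in\mathcal W^\circ$, and Step 6 applies.

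For the last assertion, replace the covariance of $X\mid E$ in $P_{u,S}$ by $I_p$, and the error variance by one, keeping the regression function. Each change is a rank-one perturbation of a Gaussian covariance, of size at most $q^2$. The divergence between the full samples is therefore at most $Cn\|q\|_\infty^4\le Cn\rho^2/\ell^6$, which tends to zero when $\rho\le n^{-1/2}$. The new laws lie in the same classes, and Step 6 applies to them. □
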